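# A short convergence proof for extragradient methods in positive semidefinite two person games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antipin proved the convergence of extragradient methods for convex two person games with a positive semidefinite normalized function and Lipschitz data. He treated three settings: no functional constraints, individual constraints and coupled constraints. We obtain all three theorems, with ranges of steplengths at least as large, from one three-line estimate based on an elementary property of projections. In the constrained settings we assume, as he does, that a saddle point of the Lagrange function exists at an equilibrium and that the predicted multipliers are bounded. The constraints are convex and, in the coupled case, positive semidefinite after normalization.

**Keywords:** Nash equilibrium, extragradient method, coupled constraints, projection, convergence.

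## 1 Introduction

Let two players choose strategies from non-empty closed convex sets $X_1\subseteq R^{n_1}$ and $X_2\subseteq R^{n_2}$, and let $f_i(x_1,x_2)$ be the cost of player $i$. An equilibrium in the sense of Nash 1950 is a pair satisfying

$$
\begin{aligned}
x_1^*&\in \mathrm{Argmin}\{f_1(z_1,x_2^*)\mid z_1\in X_1\},\\
x_2^*&\in \mathrm{Argmin}\{f_2(x_1^*,z_2)\mid z_2\in X_2\}.
\end{aligned}\tag{1}
$$

We also consider two variants. In the first, player $i$ has an individual constraint $g_i(z_i)\le0$. In the second, the players share a vector constraint:

$$
\begin{aligned}
x_1^*&\in \mathrm{Argmin}\{f_1(z_1,x_2^*)\mid g(z_1,x_2^*)\le0,\ z_1\in X_1\},\\
x_2^*&\in \mathrm{Argmin}\{f_2(x_1^*,z_2)\mid g(x_1^*,z_2)\le0,\ z_2\in X_2\}.
\end{aligned}\tag{2}
$$

The extragradient method goes back to Korpelevich 1976 and Antipin 1976. Methods of prediction type for symmetric coupled constraints were developed in Antipin 2000. For the three games above, Antipin 2003 gives three separate convergence proofs. The most general of his results, and our main target, is his Theorem 3 on the game (2). Korpelevich's theorem does not apply to it directly, because the prediction uses an already updated multiplier and the primal-dual operator need not be globally Lipschitz.

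The shortest derivation of the basic extragradient estimate known to us is in Cohen, Sidford and Tian 2021, Proposition 1, which refines Nemirovski 2004, Lemma 3.1. It adds a three-point inequality for each half-step and then absorbs a mixed term. General prediction directions occur in Nemirovski's lemma and in Tran-Dinh and Nguyen-Trung 2024. Relative error conditions akin to (10) below were used by Solodov and Svaiter 1999.

This article proves Antipin's three theorems together, under his convexity, positive semidefiniteness, Lipschitz, saddle point and boundedness assumptions. The argument rests on three observations.

1. The two half-steps are related by a single fact about projections, which involves neither an operator nor a steplength. The basic estimate then becomes a chain of three lines (Section 3).
2. The method with multipliers is the same iteration on a product set, with the prediction evaluated at the old strategy and the new multiplier. Separate primal and dual estimates are unnecessary (Section 4).
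3. One inequality reduces coupled constraints to ordinary ones. It replaces the differential calculus of symmetric functions in formulas (79)–(86) of Antipin 2003 (Section 5).

The basic estimate itself is known, and the final passage to the limit is the classical Fejér argument. For the game (1) alone, our gain over the modern proofs is therefore modest. The main gain is for the constrained games, where we know of no earlier proof shorter than Antipin's. Sections 2–5 contain the whole proof, and Section 6 comments on the hypotheses.

## 2 Preliminary discussion

Put $\Omega=X_1\times X_2$, $v=(x_1,x_2)$, $w=(z_1,z_2)$. Following Nikaido and Isoda 1955, form the normalized function

$$\Phi(v,w)=f_1(z_1,x_2)+f_2(x_1,z_2).$$

Since the variables $z_1,z_2$ separate, $v^*\in\Omega$ solves (1) exactly when it minimizes $\Phi(v^*,\cdot)$ on $\Omega$. As in Antipin 1995, we call $\Phi$ *positive semidefinite* if

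$$\Phi(v,w)+\Phi(w,v)\le\Phi(v,v)+\Phi(w,w)\qquad\forall v,w\in\Omega.\tag{3}$$

Antipin's extra cost terms $\varphi_i(z_i)$ are included in our $f_i$, so our $\Phi$ is his $\Phi+\varphi$. These terms cancel in (3). Writing $\nabla_2$ for the derivative in the second argument, we assume throughout:

**(A)** *$\Phi$ is positive semidefinite, convex and differentiable in $w$, and $F(v)=\nabla_2\Phi(v,v)$ is Lipschitz on $\Omega$ with constant $L_1$.*

Convexity gives $\langle F(v),w-v\rangle\le\Phi(v,w)-\Phi(v,v)$. Interchanging $v$ and $w$, adding, and using (3), we find that $F$ is monotone:

$$\langle F(v),w-v\rangle+\langle F(w),v-w\rangle\le0.\tag{4}$$

Let $\pi$ be the projection onto a non-empty closed convex set $K$ in a Euclidean space. It is nonexpansive, and the point $\pi a\in K$ is characterized by

$$\langle a-\pi a,\,u-\pi a\rangle\le0\qquad\forall u\in K.\tag{5}$$

Expanding a square, we get the Pythagorean inequality

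$$|\pi b-u|^2\le|b-u|^2-|b-\pi b|^2\qquad\forall u\in K.\tag{6}$$

The next inequality bounds the loss from projecting the wrong point.

**Lemma.** *For all points $a$ and $b$,*

$$|b-\pi a|^2\le|b-\pi b|^2+|a-b|^2.\tag{7}$$

*Proof.* Put $e=\pi b-\pi a$. Then $\langle a-\pi a,e\rangle\le0$ by (5), so

$$|b-\pi a|^2-|b-\pi b|^2=2\langle b-\pi a,e\rangle-|e|^2\le2\langle b-a,e\rangle-|e|^2\le|a-b|^2.\qquad∎$$

The lemma is a rearrangement of the gradient inequality for the convex function $\mathrm{dist}^2(\cdot,K)$; see Moreau 1965. For subspaces it appears in the theory of alternating projections; see Ginat 2018, Lemma 4.9(a).

## 3 Extragradient method for the classical game

Let $T$ be an operator on $K$, and let $K^*$ be the set of $u\in K$ such that

$$\langle T(u),s-u\rangle\ge0\qquad\forall s\in K.\tag{8}$$

Fix $\alpha>0$. By (5), $u\in K^*$ if and only if $u=\pi(u-\alpha T(u))$. Consider the process

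$$\bar s^n=\pi(s^n-\alpha t^n),\qquad s^{n+1}=\pi(s^n-\alpha T(\bar s^n)),\tag{9}$$

where the prediction directions $t^n$ are any vectors satisfying

$$|t^n-T(\bar s^n)|\le L|s^n-\bar s^n|.\tag{10}$$

We say that a sequence converges *monotonically in norm* if its distance to the limit is nonincreasing.

**Theorem 1.** *Let $T$ be continuous and monotone on $K$, let $K^*$ be non-empty, and let $\alpha L<1$. Then a sequence $s^n$ satisfying (9), (10) converges monotonically in norm to a point of $K^*$.*

*Proof.* Put $a=s^n-\alpha t^n$ and $b=s^n-\alpha T(\bar s^n)$, so that $\bar s^n=\pi a$ and $s^{n+1}=\pi b$. For $u\in K$, apply (6), then (7), and then substitute for $b$:

$$
\begin{aligned}
|s^{n+1}-u|^2&\le|b-u|^2-|b-\pi b|^2\\
&\le|b-u|^2-|b-\bar s^n|^2+|a-b|^2\\
&=|s^n-u|^2-|s^n-\bar s^n|^2-2\alpha\langle T(\bar s^n),\bar s^n-u\rangle+|a-b|^2.
\end{aligned}\tag{11}
$$

If $u\in K^*$, then $\langle T(\bar s^n),\bar s^n-u\rangle\ge\langle T(u),\bar s^n-u\rangle\ge0$. Hence, by (10),

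$$|s^{n+1}-u|^2\le|s^n-u|^2-(1-\alpha^2L^2)|s^n-\bar s^n|^2.\tag{12}$$

Thus $|s^n-u|$ is nonincreasing and $s^n-\bar s^n\to0$. Choose a subsequence along which $s^n$ tends to some $s^*\in K$. Along it $\bar s^n\to s^*$ and, by (10), $t^n\to T(s^*)$. The first equation in (9) gives $s^*=\pi(s^*-\alpha T(s^*))$, so $s^*\in K^*$. By (12) with $u=s^*$, the whole sequence converges to $s^*$ monotonically in norm. ∎

For the game (1), take $K=\Omega$, $T=F$, $s^0\in\Omega$ and $t^n=F(s^n)$. By convexity, $K^*$ is the set of equilibria. The process (9) is the usual extragradient method, and (10) holds with $L=L_1$. So under (A), if an equilibrium exists, the method converges to one whenever $\alpha L_1<1$. This contains Theorem 1 of Antipin 2003, which requires $\sqrt2\,\alpha L_1<1$.

## 4 Extragradient method with Lagrange multipliers

We describe the constraints by a function $h:\Omega\to R^m$ and a matrix function $J$ that plays the part of its Jacobian. Vector inequalities are componentwise, and matrices carry the operator norm.

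**(B)** *$J$ and $h$ are Lipschitz on $\Omega$ with constants $L_2$ and $L_3$ respectively, and*

$$J(v)(w-v)\le h(w)-h(v)\qquad\forall v,w\in\Omega.\tag{13}$$

A *Kuhn–Tucker pair* is a point $(v^*,\lambda^*)\in\Omega\times R^m_+$ such that

$$
\begin{aligned}
\langle F(v^*)+J(v^*)^\top\lambda^*,\,w-v^*\rangle&\ge0\qquad\forall w\in\Omega,\\
\langle h(v^*),\,\lambda-\lambda^*\rangle&\le0\qquad\forall\lambda\ge0.
\end{aligned}\tag{14}
$$

Let $\pi_\Omega$ and $\pi_+$ be the projections onto $\Omega$ and $R^m_+$. Starting from $v^0\in\Omega$, $\lambda^0\ge0$, the method performs the prediction

$$\bar\lambda^n=\pi_+(\lambda^n+\alpha h(v^n)),\qquad \bar v^n=\pi_\Omega\big(v^n-\alpha(F(v^n)+J(v^n)^\top\bar\lambda^n)\big)\tag{15}$$

and the correction

$$\lambda^{n+1}=\pi_+(\lambda^n+\alpha h(\bar v^n)),\qquad v^{n+1}=\pi_\Omega\big(v^n-\alpha(F(\bar v^n)+J(\bar v^n)^\top\bar\lambda^n)\big).\tag{16}$$

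**Theorem 2.** *Assume (A) and (B), and let a Kuhn–Tucker pair exist. Suppose that $|\bar\lambda^n|\le C$ for all $n$ and that $\alpha>0$ satisfies*

$$\alpha^2\big((L_1+CL_2)^2+L_3^2\big)<1.\tag{17}$$

*Then the sequence $(v^n,\lambda^n)$ defined by (15), (16) converges monotonically in norm to a Kuhn–Tucker pair.*

*Proof.* On $K=\Omega\times R^m_+$ define the continuous operator

$$T(v,\lambda)=\big(F(v)+J(v)^\top\lambda,\ -h(v)\big).$$

For this operator (8) is (14). By (13), for $(v,\lambda)$ and $(w,\mu)$ in $K$,

$$\langle T(v,\lambda),(w-v,\mu-\lambda)\rangle\le\langle F(v),w-v\rangle+\langle\lambda,h(w)\rangle-\langle\mu,h(v)\rangle.$$

Interchange the two points and add. The terms with $h$ cancel, so $T$ is monotone by (4). (This is the familiar monotonicity of Lagrangian operators; compare Rockafellar 1970.)

The second component of $T$ does not depend on $\lambda$. Therefore (15), (16) is exactly (9) with

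$$s^n=(v^n,\lambda^n),\qquad \bar s^n=(\bar v^n,\bar\lambda^n),\qquad t^n=T(v^n,\bar\lambda^n).$$

Since $t^n$ and $T(\bar s^n)$ contain the same multiplier,

$$|t^n-T(\bar s^n)|^2\le\big((L_1+CL_2)^2+L_3^2\big)|v^n-\bar v^n|^2.$$

This gives (10) with $\alpha L<1$, and Theorem 1 applies. ∎

For convex differentiable individual constraints, take $h(v)=(g_1(x_1),g_2(x_2))$, $J=\nabla h$ and $\lambda=(p_1,p_2)$. Then (13) is the gradient inequality, and (15), (16) is Antipin's method (44), (45). Conditions (14) split by players. They say that $(x_i^*,p_i^*)$ is a saddle point of the Lagrange function of player $i$, the other strategy being fixed at its value in $v^*$. In particular, $v^*$ is an equilibrium.

Antipin requires $\alpha^2\big(2(L_1^2+C^2L_2^2)+L_3^2\big)<1$, which implies (17). His Theorem 2 follows.

## 5 Extragradient method for games with coupled constraints

For the game (2), introduce the normalized constraint and the Lagrange function

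$$G(v,w)=g(z_1,x_2)+g(x_1,z_2),\qquad \mathcal L(v,w,\lambda)=\Phi(v,w)+\langle\lambda,G(v,w)\rangle.$$

The function $G$ is symmetric: $G(v,w)=G(w,v)$. Call $(v^*,\lambda^*)\in\Omega\times R^m_+$ a *saddle pair* if

$$\mathcal L(v^*,v^*,\lambda)\le\mathcal L(v^*,v^*,\lambda^*)\le\mathcal L(v^*,w,\lambda^*)\qquad\forall w\in\Omega,\ \lambda\ge0.\tag{18}$$

This is condition (74) of Antipin 2003. It describes an equilibrium at which the players share a multiplier, as in Rosen 1965. Antipin's method (87), (88) is the process (15), (16) with

$$h(v)=\tfrac12G(v,v),\qquad J(v)=\nabla_2G(v,v).\tag{19}$$

**Theorem 3.** *Assume (A), and let a saddle pair exist. Let each component of $G$ be positive semidefinite, convex and differentiable in $w$. Let $\nabla_2G(v,v)$ and $G(v,v)$ be Lipschitz on $\Omega$ with constants $L_2$ and $L_3$. Suppose that $|\bar\lambda^n|\le C$ for all $n$ and that $\alpha>0$ satisfies*

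$$\alpha^2\big((L_1+CL_2)^2+\tfrac14L_3^2\big)<1.\tag{20}$$

*Then the sequence $(v^n,\lambda^n)$ defined by (15), (16), (19) converges monotonically in norm to a saddle pair $(v^*,\lambda^*)$, and $v^*$ solves the game (2).*

*Proof.* For symmetric $G$, positive semidefiniteness reads $G(v,w)\le h(v)+h(w)$. Together with convexity in $w$, this gives

$$J(v)(w-v)\le G(v,w)-G(v,v)\le h(w)-h(v).$$

So (B) holds with $L_3/2$ in place of $L_3$. The function $\mathcal L(v^*,w,\lambda)$ is convex in $w$ and affine in $\lambda$, and (14) is the first order form of (18). Saddle pairs are thus the same as Kuhn–Tucker pairs, and Theorem 2 gives the convergence.

It remains to check that $v^*$ solves (2). The left inequality in (18) gives $G(v^*,v^*)=2g(x_1^*,x_2^*)\le0$ and $\langle\lambda^*,G(v^*,v^*)\rangle=0$. The right one then gives $\Phi(v^*,v^*)\le\Phi(v^*,w)$ for every $w\in\Omega$ with $G(v^*,w)\le0$. If $z_1\in X_1$ and $g(z_1,x_2^*)\le0$, then $w=(z_1,x_2^*)$ is such a point, whence $f_1(x_1^*,x_2^*)\le f_1(z_1,x_2^*)$. The second player is treated in the same way. ∎

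The upper bound for $\alpha$ in (20) is $\sqrt2$ times the bound (89) of Antipin 2003, so his Theorem 3 follows.

## 6 Discussion of the hypotheses

**Existence of a saddle pair.** The wording of Antipin's Theorem 3 mentions only the solvability of (2). The saddle condition is assumed in the preceding text and used in his proof, and in general it cannot be dropped.

To see this, take $X_1=X_2=R$, $f_1=-x_1$, $f_2=0$ and $g=x_1+x_2$. Every point with $x_1+x_2=0$ solves (2), and the convexity, semidefiniteness and Lipschitz assumptions hold. Starting from $v^0=0$, $\lambda^0=1/2$, the method gives $\bar\lambda^n=\lambda^n=1/2$ and $v^n=(n\alpha/2,-n\alpha/2)$. It diverges for every $\alpha>0$.

If $\Omega$ is bounded, however, the existence of the pair in Theorems 2 and 3 follows from their other hypotheses. We use the averaging argument of Nemirovski 2004 and the device of Minty 1962. By (10), (11) and monotonicity,

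$$2\alpha\langle T(u),\bar s^n-u\rangle\le|s^n-u|^2-|s^{n+1}-u|^2\qquad\forall u\in K.$$

The points $\bar s^n$ are bounded, so their arithmetic means have a limit point $s^*\in K$. Averaging the inequality gives $\langle T(u),u-s^*\rangle\ge0$ for all $u\in K$. Put $u=s^*+\tau(s-s^*)$ with $s\in K$, divide by $\tau$ and let $\tau\downarrow0$. This yields $s^*\in K^*$.

**Boundedness of the multipliers.** This hypothesis holds automatically for small steps. In the setting of Theorem 2, let $u=(v^*,\lambda^*)$ be a Kuhn–Tucker pair and put $r=|s^0-u|$. Let $\alpha$ satisfy (17) with $C=|\lambda^*|+\sqrt2\,r$. We have $\lambda^*=\pi_+(\lambda^*+\alpha h(v^*))$ and $\alpha L_3<1$. Hence $|s^n-u|\le r$ implies

$$|\bar\lambda^n-\lambda^*|\le|\lambda^n-\lambda^*|+|v^n-v^*|\le\sqrt2\,r.$$

Then $|\bar\lambda^n|\le C$, so (12) holds at step $n$ and $|s^{n+1}-u|\le r$. By induction the bound holds for all $n$. The same argument applies to Theorem 3 with (20). Inductions of this kind are used for other primal-dual methods, for example by Li, Liu and Chang 2026.

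**Lipschitz conditions and steplengths.** Apart from ensuring continuity, the Lipschitz inequalities in Theorems 2 and 3 are used only for the pairs $v^n,\bar v^n$. The starting point may therefore lie outside $\Omega$, provided they hold for the first pair. The steplength may also vary with $n$ in a compact subinterval of the allowed range. In that case, choose the subsequence in the proof of Theorem 1 so that the steplengths converge too.
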